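# Near-Optimal Regret–Waiting Tradeoff in Two-Sided Markets with Forward-Looking Customers and Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that posts prices to several types of customers and servers, queues those who accept, and matches compatible pairs. When agents must decide on the spot, regret $T^{1-\gamma}$ goes with queue length $T^{\gamma/2}$. The policies behind this tradeoff move prices up and down, which rewards agents who wait for a better offer. We determine the tradeoff, up to logarithmic factors, when agents may postpone joining at a cost of $w$ per time slot. For regret $\varepsilon T$, with $\varepsilon$ between $T^{-1/2}$ and a small constant, the optimal average number of waiting agents is of order
$$\max\Big\{\varepsilon^{-1/2},\ \min\{w^{-1/3},\ T^{1/3}\varepsilon^{-1/6}\}\Big\}.$$
The lower bound holds on every compatibility graph, for every posted-price policy and in every equilibrium, even if the demand and supply curves are known. The upper bound is attained by a policy that learns the curves, makes immediate decisions a dominant strategy, and bounds the queues at all times. Under the large-market scaling $w=\Theta(1/T)$ the tradeoff disappears: about $T^{1/3}$ waiting agents are necessary for sublinear regret and sufficient for regret $\tilde O(\sqrt T)$.

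## 1 Introduction

We consider a two-sided market described by a bipartite graph. Each vertex is a queue of customers or servers, and each edge marks a pair of types that can be matched. The platform steers arrivals through prices, seeking high profit and little waiting. Ride-hailing and delivery are the standard examples.

Varma et al. [1] showed that, with known demand and supply curves, the exponents of regret and queue length trade off as $1-\gamma$ against $\gamma/2$. Yang and Ying [2] introduced the version with unknown curves. Yang, Varma and Ying [3] then obtained regret $\tilde O(T^{1-\gamma})$ and average queue length $\tilde O(T^{\gamma/2})$ while learning, for $\gamma\le 1/6$, with a matching lower bound for a class of policies on a single link.

These results assume that an agent who declines a price disappears. A passenger or a driver can instead look again a moment later. Under the probabilistic two-price policy of [3], an agent shown the worse price can expect the better one within a few slots. If she waits for it, the price change has only moved her from the platform's queue to an unobserved queue outside. So how far can dynamic pricing reduce waiting when agents choose their timing?

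We answer this question with matching bounds. The $1-\gamma$ versus $\gamma/2$ tradeoff survives only above a floor of order $w^{-1/3}$ on the number of waiting agents. A platform can go below the floor only by steadily shrinking the market. Keeping $q$ agents waiting then costs a fraction $(T/q^3)^2$ of the profit in place of $1/q^2$.

Our policy reaches this frontier without knowing the curves, for all $\gamma\le 1/2$. It follows the optimal flows of a market with a vanishing subsidy, along which every arrival rate decreases. A price that stands still then acts, relative to its falling target, like a price cut. This allows feedback control in both directions without rewarding delay.

### 1.1 Related Work

The tradeoff between profit and congestion is studied in [1, 4, 5], and learning to price queues in [2, 3, 6]. In these papers agents cannot postpone joining.

Chen and Hu [7] study the closest model with forward-looking buyers and sellers. For one product and known distributions, they show that fixed prices with compensation for waiting are asymptotically optimal. They do not characterize the waiting that is unavoidable at a given loss of profit. Chen and Farias [8] shape price paths so that delay does not pay. Both papers bound profit through Myerson's envelope argument [9], as we do. Che and Choi [10] find the optimal mechanism for a queue whose buyers do not see its state and cannot return after leaving. Feldman et al. [11] study learning with patient buyers, without queues.

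Learning with monotone decisions is studied in [12, 13]. Salem, Gupta and Kamble [12] obtain regret $\tilde O(\sqrt T)$ under smoothness and curvature conditions, estimating slopes from points already passed. We use this idea too. Our additional difficulty is that the balance constraints are unknown as functions of the prices and must hold almost exactly throughout the horizon.

We take the use of target rates and a queue threshold from [2]. Our comparison lemma is in the spirit of the overdemanded-set arguments for assignment markets [14]. Entropic mirror ascent and relay control are standard tools.

## 2 Problem Formulation

We use the model of [2, 3] and add the option to postpone. The graph has customer types $\mathcal I$, server types $\mathcal J$ and links $\mathcal E$. It has $n$ vertices and maximum degree $d_{\max}$. The price that produces arrival rate $y\in[0,1]$ is $F_i(y)$ for customer type $i$ and $G_j(y)$ for server type $j$.

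To treat both sides alike, we express a price $p$ for type $k$ as a *toll* $z\ge0$.

- For customers, $z=p-F_k(1)$, $Z_k(y)=F_k(y)-F_k(1)$ and $p^0_k=F_k(1)$.
- For servers, $z=G_k(1)-p$, $Z_k(y)=G_k(1)-G_k(y)$ and $p^0_k=-G_k(1)$.

Tolls range over $[0,Z_k(0)]$, and the platform nets $p_k^0+z$ from each agent who joins. Let $D_k=Z_k^{-1}$ and $r_k(y)=y\,(p_k^0+Z_k(y))$.

**Assumption 1.** Each $Z_k$ is strictly decreasing. For a known $L\ge2$, both $Z_k$ and $D_k$ are $L$-Lipschitz, and all prices are at most $L$ in absolute value.

**Agents:** The system starts empty. In slot $t=1,\dots,T$ the platform posts tolls $z_k(t)$. One new agent of each type then appears, with an independent private quantile $U$ uniform on $[0,1]$. Every agent present outside the queues chooses to *join*, *stay* outside, or *leave* for good. Finally the platform matches queued agents along links. Anyone still outside after slot $T$ leaves.

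An agent who has stayed outside for $d$ slots receives $Z_k(U)-z-wd$ if she joins at toll $z$, and $-wd$ if she leaves. Here $w\ge0$. Time spent in a queue does not enter her payoff; one may think of it as reimbursed, as in [3, Section 5] and [10].

The platform commits to a possibly randomized policy and observes only the joins. Agents see all tolls posted so far and anything else the platform discloses. Nobody else can tell whether an agent is staying or has left. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed, of the resulting game among the agents.

An agent is *prompt* if she joins on appearing when $U\le D_k(z_k(t))$ and leaves at once otherwise. Prompt agents generate the Bernoulli arrivals of [3]. If $w\ge L$, promptness is dominant under every policy, so the model of [3] is a special case.

**Baseline:** Let $\mathcal P=\{y: y_k=\sum_{e\ni k}x_e \text{ for some } x\in\mathbb R_+^{\mathcal E}\}$ be the cone of balanced rates. The fluid problem maximizes $\sum_k r_k(y_k)$ over $\mathcal P\cap[0,1]^n$.

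**Assumption 2.** Each $r_k$ is differentiable, and $(y'-y)/L\le r_k'(y)-r_k'(y')\le L(y'-y)$ for $y<y'$.

**Assumption 3.** The fluid optimum $y^*$ lies in $[a,1-a]^n$ for a known $a>0$.

**Objectives:** The regret is
$$R(T)=T\sum_k r_k(y_k^*)-(\text{net payments received}).$$
Let $Q_k(t)$ be the length of queue $k$ at the start of slot $t$. Let $W(t)$ be the total number of agents who are then queued or staying outside. Define
$$\mathrm{AvgWait}(T)=\frac1T\sum_{t=1}^T\mathbb E[W(t)],\qquad \mathrm{MaxQLen}(T)=\max_{t\le T+1}\max_k Q_k(t).$$
With prompt agents, AvgWait is the average queue length of [3]. As there, waiting is a separate metric and is not deducted from profit.

**Notation:** A vector $\pi$ *supports* $y\in\mathcal P$ if $\pi_i+\pi_j\le0$ on every link and $\pi\cdot y=0$. In that case $\pi\cdot y'\le0$ for all $y'\in\mathcal P$, and $\pi_i+\pi_j=0$ on every link used by a flow for $y$. This is the first-order optimality condition on $\mathcal P$, so $\pi^*=(r_k'(y_k^*))_k$ supports $y^*$. Note that $|r_k'|\le2L$. The letters $c,C$ denote positive constants that may change from line to line.

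## 3 Main Results

With the convention $0^{-1/3}=\infty$, define
$$q^*(\varepsilon,w)=\max\Big\{\varepsilon^{-1/2},\ \min\{w^{-1/3},\ T^{1/3}\varepsilon^{-1/6}\}\Big\},\qquad \Lambda=2\log(2nT).$$

**Theorem 1.** *Under Assumptions 1–3, let $w\ge0$ and $T^{-1/2}\le\varepsilon\le1$. The policy of Section 4, which does not know the curves, makes promptness a dominant strategy, and the only equilibrium behavior if $w>0$. With prompt agents,*
$$\mathbb E[R(T)]\le Cn\Lambda^2\varepsilon T,\qquad \mathrm{MaxQLen}(T)\le C\Lambda^2q^*(\varepsilon,w)+d_{\max}\quad\text{almost surely},$$
*where $C$ depends only on $L$ and $a$. Hence $\mathrm{AvgWait}(T)$ is at most $n$ times the second bound.*

**Theorem 2.** *Under Assumptions 1–3, there is $c>0$, depending only on $L$, $a$ and $n$, with the following property. Let $w\ge0$ and $T^{-1/2}\le\varepsilon\le c$. Take any policy, which may know the curves, and any equilibrium in which*
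$$\mathbb E[R(T)]\le\varepsilon T\qquad\text{and}\qquad \sum_k\mathbb E[Q_k(T+1)]\le\varepsilon T.$$
*Then $\mathrm{AvgWait}(T)\ge c\,q^*(\varepsilon,\bar w)$, where $\bar w=w\log(2+1/w)$, and $\bar w=0$ if $w=0$.*

The proofs are in Appendices B and A, respectively. The terminal condition stops a platform from inflating profit by charging customers it never serves. It is weaker than the terminal condition in [3, Lemma 1].

**Near-optimal tradeoff:** Substituting $\varepsilon=T^{-\gamma}$, up to logarithmic factors, gives the frontier.

**Corollary 1.** *Fix a market, $\gamma\in(0,1/2]$ and $w=T^{-\omega}$ with $\omega\in[0,\infty]$. Among policies and equilibria whose expected regret and terminal queue are $\tilde O(T^{1-\gamma})$, the least possible $\mathrm{AvgWait}(T)$ is as follows, whether or not the curves are known.*

| Cost of postponing | Optimal waiting |
|---|---|
| $\omega\le 3\gamma/2$ | $\tilde\Theta(T^{\gamma/2})$ |
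| $3\gamma/2\le\omega\le1+\gamma/2$ | $\tilde\Theta(T^{\omega/3})$ |
| $\omega\ge1+\gamma/2$ | $\tilde\Theta(T^{(2+\gamma)/6})$ |

If the real-time horizon and the cost of a minute's delay are fixed while arrival rates grow like $T$, then $w=\Theta(1/T)$. The optimal waiting is then $\tilde\Theta(T^{1/3})$ for every $\gamma\in(0,1/2]$.

**Intuition:** Noise moves the imbalance by $q$ in $q^2$ slots. Holding it near $q$ takes a price correction of size $1/q$ every $q^2$ slots, at a loss of $1/q^2$ per slot. Tolls must therefore travel at speed $q^{-3}$. Tolls that fall faster than $w$ make agents wait. So when $q^{-3}\gg w$, almost all corrections must be increases. They add up to $T/q^3$ and cost $(T/q^3)^2$ per slot. The main work in Theorem 2 is to show that a platform cannot escape this argument by letting agents wait outside.

**Comparison with [3]:** Theorem 2 shows that no posted-price policy has the guarantee of [3] once $\omega>3\gamma/2$. For $w\ge L$, Theorem 1 extends the range $\gamma\le1/6$ to $\gamma\le1/2$, a question left open in [3], and lowers the maximum queue length from $T^\gamma$ to $\tilde O(T^{\gamma/2})$.

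The assumptions differ somewhat. We require strong concavity of each $r_k$, as the lower bound of [3] does, where its upper bound requires quadratic growth in the flows. We need no initial balanced prices, and some links may be unused at the optimum.

**Unequal patience:** The proof of Theorem 1 applies whenever every agent's cost is at least $w$. In particular, the policy run with $w=0$ never lowers a toll and needs no knowledge of patience. The proof of Theorem 2 applies when the costs are private, at most $w$, and independent of the quantiles; one conditions on the agent's cost in Lemma 1.

**Scope:** We make no claim about regret below $\sqrt T$. Theorem 2 concerns publicly posted prices, and it counts all time spent outside, including that of agents who eventually leave. The constants in Theorem 1 are large and have not been optimized.

## 4 Algorithm

The pricing algorithm has two layers. An outer layer produces a decreasing sequence of balanced target rates. An inner layer makes each type's cumulative arrivals follow its targets. No toll ever falls by more than $w/2$ in a slot. We use the constants
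$$M=\frac{2L}a,\quad \Gamma=2M^3,\quad \Gamma_1=\frac\Gamma a,\quad \Gamma_2=4L^2\Gamma_1,\quad \Gamma_3=80L\Gamma_1^3,$$
$$\Gamma_4=2(\Gamma_3+M\Gamma),\quad \kappa=\frac1{M\Gamma\Gamma_4},\quad c_0=\frac1{200\Gamma_2^2}.$$

### 4.1 Vanishing-Subsidy Method

Extend the marginal revenue beyond rate one by setting $g_k(y)=r_k'(y)$ for $y\le1$ and $g_k(y)=r_k'(1)-\log y$ for $y>1$. Define subsidies and step sizes by
$$\sigma_s=(1-\kappa)^sM\Gamma\big(2L+\log(1/a)\big),\qquad b_s=\kappa\sigma_s .$$
The subsidy is only a computational device and is never paid.

**(1) Initial point:** Choose any $\bar y\in\mathcal P\cap[a,1]^n$. Set $y^0=e^{\sigma_0}\bar y$ and $\pi^0=0$.

**(2) Choose slopes:** Given an estimate $\hat g_k^s$ of $g_k(y_k^s)$, set $\nu_k=1/M$ if $\pi_k^s-\hat g_k^s>\sigma_s$, and $\nu_k=M$ otherwise.

**(3) Update:** Set
$$y^{s+1}=\arg\max_{y\in\mathcal P}\sum_k\Big[(\pi^s_k-b_s+\nu_k)y_k-\nu_ky_k\log\frac{y_k}{y_k^s}\Big],\qquad \pi_k^{s+1}=\pi_k^s-b_s+\nu_k\log\frac{y_k^s}{y_k^{s+1}}. \tag{1}$$

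The estimates enter only through the slopes. Every coordinate of $y^s$ will decrease whatever the estimates are, while the slopes steer $\pi_k^s$ toward $g_k(y_k^s)+\sigma_s$.

Let $s_0$ be the first index with $\Gamma\sigma_s\le a/2$ and $b_s\le(c_0/3)^{3/2}$. Put
$$\beta=\sqrt\varepsilon,\qquad \delta_0=\min\Big\{c_0\beta,\ \max\{(w/2)^{1/3},(\beta/T)^{1/3}\}\Big\}.$$
To *close the market* is to post the maximum tolls forever. If $\beta\Lambda>b_{s_0}$, the policy closes the market from the start. Otherwise it proceeds as follows.

### 4.2 Warm-Up

Fix a small constant $\zeta=\zeta(L,a)$. Each type tests the tolls $\zeta,2\zeta,\dots$ in order. A test posts the toll $z$ for $\lceil\Lambda\zeta^{-4}\rceil$ slots and records the empirical rate $\hat D_k(z)$. Set $\hat D_k(0)=1$.

In round $s=0,\dots,s_0$, each type continues testing until its latest tested toll $z$ satisfies $\hat D_k(z)\le y_k^s$. It holds that toll until all types are done. We then apply (1) with
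$$\hat g_k^s=\frac{(p_k^0+z-\zeta)\hat D_k(z-\zeta)-(p_k^0+z)\hat D_k(z)}{\hat D_k(z-\zeta)-\hat D_k(z)}. \tag{2}$$

### 4.3 Relay Pricing Along Falling Targets

The remaining time is divided into *legs*. A leg moves the target from $y$ to $y'$ and has parameters $b$ and $H$.

- For each $s\ge s_0$ with $b_s\ge\beta$, a *learning leg* goes from $y^s$ to $y^{s+1}$, with $b=b_s$ and $H=b^{-4}$.
- After these, each *coasting leg* goes from the current target $y$ to $(1-\beta)y$, with $b=\beta$ and $H=\min\{2H_{\rm previous},T\}$.

For each leg, set
$$\delta=\max\{(b/H)^{1/3},\delta_0\},\qquad h=\lceil\Lambda/\delta^2\rceil,\qquad B=\lceil H\delta^2\rceil.$$
The leg has $2B$ blocks of $h$ slots. During block $m$ the target is $y(t)=y-\frac m{2B}(y-y')$. Each type runs the following steps separately.

**(1) Measure the surplus:** Let $\hat d_m$ be the empirical arrival rate in block $m$ minus the target. Let $S_m=\hat d_1+\dots+\hat d_m$. Set $\theta_m=-3\Gamma_2\delta$ if $S_m>0$, and $\theta_m=3\Gamma_2\delta$ otherwise.

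**(2) Move the toll:** If $\hat d_m>\theta_m$, *raise* the toll by $2L\Gamma_1\delta$ during block $m+1$. Otherwise *relax*, lowering it by $\min\{\delta,wh/2\}$. The first block relaxes. Each change is spread evenly over the block.

**(3) Estimate the marginal revenue:** At the end of learning leg $s$, let $\hat Y_1,\hat Y_2$ be the average arrivals per slot in its two halves, and $\hat R_1,\hat R_2$ the average net payments. Set $\hat g_k^{s+1}=(\hat R_1-\hat R_2)/(\hat Y_1-\hat Y_2)$.

### 4.4 Matching Algorithm and Safeguard

Choose a flow $x(t)\ge0$ for each target $y(t)$. Set $x(t)=0$ and $y(t)=0$ before the first leg. Let $\tau=\lceil C_1\Lambda^2/\delta_0\rceil$, where $C_1=C_1(L,a)$ is large. By the end of slot $t$, the platform makes exactly $\lfloor\sum_{t'\le t-\tau}x_e(t')\rfloor$ matches on link $e$.

The policy closes the market if a queue reaches $q^{\rm th}=3\tau+d_{\max}$. It does the same if an instruction cannot be executed, because a toll is out of range, a denominator is zero, or a scheduled match lacks an agent.

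## Appendix A. Proof of Theorem 2

In this appendix, constants depend only on $L$, $a$ and $n$. Write $q=\mathrm{AvgWait}(T)$.

### A.1 Bounding the Number of Misallocated Agents

Call an agent of type $k$ *misallocated* if she joins although $U>y_k^*$, or never joins although $U\le y_k^*$.

**Lemma 1.** *The expected number of misallocated agents is at most $C\sqrt\varepsilon\,T$.*

*Proof.* Fix an agent of type $k$ and the strategies of all others. Let $P(u)$ be her probability of joining given $U=u$. Let $\Psi(v)$ be her best expected payoff when $Z_k(U)=v$. Each strategy gives a payoff that is affine in $v$, with slope equal to its joining probability. So $\Psi$ is convex and nonnegative, and $P(u)$ is a subgradient at $Z_k(u)$. Therefore $\Psi(Z_k(u))\ge-\int_u^1P(u')Z_k'(u')\,du'$.

Her expected toll given $U=u$ is at most $Z_k(u)P(u)-\Psi(Z_k(u))$, because waiting costs are nonnegative. Integrating over $u$, her expected net payment is at most
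$$\int_0^1\big(p_k^0+Z_k(u)+uZ_k'(u)\big)P(u)\,du=\int_0^1r_k'(u)P(u)\,du.$$
Since $r_k'-\pi_k^*$ changes sign at $y_k^*$, this equals
$$r_k(y_k^*)-\pi_k^*y_k^*+\pi_k^*\,\mathbb P(\text{joins})-\mathbb E\big[|r_k'(U)-\pi_k^*|\mathbf 1\{\text{misallocated}\}\big].$$

Sum over all $nT$ agents. We have $\pi^*\cdot y^*=0$. Each matched pair contributes $\pi_i^*+\pi_j^*\le0$ to the third term, and each agent left in a queue contributes at most $2L$. The final expectations therefore sum to at most $(1+2L)\varepsilon T$.

If an agent is misallocated with probability $p$, her expectation is at least $p^2/(4L)$, by Assumption 2 and the uniformity of $U$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Dividing the Horizon into Blocks

Fix an integer $1\le h\le T/3$ and let $K=\lfloor T/h\rfloor-1$, so that $T\le2Kh$. For an offset $t_0\in\{1,\dots,h\}$, put $t_m=t_0+mh$ and $W_m=W(t_m)$. Block $m$, for $1\le m\le K$, consists of the slots in $[t_{m-1},t_m)$. Among the agents who appear in block $m$:

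- $X_m$ counts those who are misallocated;
- $A_{k,m}$ counts those of type $k$ who join within the block;
- $N_{k,m}(S)$ counts those of type $k$ with $U\in S$.

By averaging over the offset, and by Lemma 1, we can choose $t_0$ so that
$$\sum_{m=0}^K\mathbb E W_m\le2Kq,\qquad \sum_{m=1}^K\mathbb E X_m\le CKh\sqrt\varepsilon. \tag{3}$$

Equally many customers and servers are matched in a block. Hence
$$\Big|\sum_{i\in\mathcal I}A_{i,m}-\sum_{j\in\mathcal J}A_{j,m}\Big|\le W_{m-1}+W_m.$$
We also use the standard bound $\inf_x\mathbb E|\mathrm{Bin}(h,v)-x|\ge c_1\sqrt h$ for $v\in[a/2,1-a/2]$, where $c_1=c_1(a)>0$.

Single out one type and label it 1. Let $v\in[0,1]^n$ be determined before block $m$. Conditionally on the past, the counts $N_{k,m}([0,v_k])$ are independent binomials. The two preceding facts give
$$c_1\sqrt h\;\mathbb P\big(v_1\in[\tfrac a2,1-\tfrac a2]\big)\le\mathbb E\Big[W_{m-1}+W_m+\sum_k\big|A_{k,m}-N_{k,m}([0,v_k])\big|\Big]. \tag{4}$$

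### A.3 The Bound $q\ge c\,\varepsilon^{-1/2}$

Take $v=y^*$ in (4). An agent who contributes to the last sum is misallocated or is still outside at $t_m$. That sum is thus at most $X_m+W_m$. Summing over $m$ and using (3), we get
$$c_1\sqrt h\le6q+Ch\sqrt\varepsilon.$$
Choose $h=\lfloor c'/\varepsilon\rfloor$ for a small constant $c'$. This is admissible because $\varepsilon$ is small and $1/\varepsilon\le\sqrt T$. We obtain
$$q\ge c\,\varepsilon^{-1/2}. \tag{5}$$

It remains to prove $q\ge c\,\theta$, where $\theta=\min\{\bar w^{-1/3},T^{1/3}\varepsilon^{-1/6}\}$. Let $\eta>0$ be a small constant, to be fixed at the end. The constants $C$ below do not depend on $\eta$. Reset
$$h=\lfloor\eta^2\theta^2\rfloor,\qquad\rho=\eta/\sqrt h.$$
If $h$ is below a constant $h_0(\eta)$, then $\theta$ is bounded and (5) suffices. So let $h\ge h_0(\eta)$, and suppose for a contradiction that
$$q\le\eta\sqrt h. \tag{6}$$
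The choice of $h$ gives
$$K\ge\frac1{2\eta^2},\qquad \bar wh^{3/2}\le\eta^3,\qquad \sqrt{\varepsilon h}\le2\eta^3K,\qquad \rho\ge w. \tag{7}$$
For the last inequality, $\theta\ge1/\eta$ forces $w\le1$, and then $\rho\ge1/\theta\ge\bar w^{1/3}\ge w$.

### A.4 Bounding the Number of Agents Who Leave Too Early

Let $u_{k,m}$ be the maximum of $D_k(z_k(t))$ over block $m$. It is the largest quantile that can afford some toll in that block. Fix a type and $2\le m\le K-1$, and omit the index $k$. Define the margin
$$\psi(u)=\rho+\tfrac1{16}\min\{|u-u_{m-1}|,\ |u-y^*|\}.$$
Call an agent who appears in block $m$ *hasty* if she leaves during that block and $U+\psi(U)\le u_{m+1}$. Let $V_{k,m}$ count the hasty agents.

**Lemma 2.** $\mathbb E V_{k,m}\le C\eta^3\sqrt h$.

*Proof.* Consider the following deviation. Whenever her equilibrium strategy would have her leave in block $m$, the agent stays. She joins at the first slot of block $m+1$ with $D(z(t))\ge U+\psi(U)$. If there is none, she leaves at the end of that block.

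Staying is unobserved, so until she joins, the tolls are exactly those of the equilibrium path. The deviation costs at most $2wh$. On the event that she would have been hasty, it earns a surplus of at least $\psi(U)/L$.

She knows $U$ and $u_{m-1}$, so she may restrict the deviation to any event determined by them. Equilibrium therefore requires
$$\mathbb P(\text{hasty}\mid U,u_{m-1})\le\frac{2Lwh}{\psi(U)}.$$
This proves the lemma if $w=0$. Otherwise, since $U$ is uniform and independent of $u_{m-1}$,
$$\mathbb E\frac1{\psi(U)}\le4\int_0^1\frac{dx}{\rho+x/16}\le64\log(2+1/w).$$
Summing over the $h$ agents gives $\mathbb E V_{k,m}\le128L\bar wh^2$. Now apply (7). ∎

Let $\chi_{k,m}$ be the least nonnegative number such that every interval $S\subseteq[0,1]$ satisfies
$$h|S|/2-\chi_{k,m}\le N_{k,m}(S)\le2h|S|+\chi_{k,m}. \tag{8}$$
A binomial variable $N$ with mean $\mu$ has $\mathbb Ee^{N-2\mu}\le1$ and $\mathbb Ee^{\mu/2-N}\le1$. Apply this to the intervals with endpoints in $h^{-1}\mathbb Z$, and round the others. This gives $\mathbb E\chi_{k,m}\le4+\log(2(h+1)^2)$, which is at most $\eta\sqrt h$ if $h_0(\eta)$ is large enough.

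We collect the error terms in
$$\xi_m=\rho+\frac1h\Big(W_{m-1}+W_m+\sum_k(V_{k,m}+\chi_{k,m})\Big).$$
By (3), (6) and Lemma 2,
$$\sum_{m=2}^{K-1}\mathbb E\xi_m\le\frac{C\eta K}{\sqrt h}. \tag{9}$$

### A.5 Constraints on the Best Toll in a Block

Two facts hold almost surely for an agent who appears in block $m$.

- **(F1)** If $U>u_m$, she does not join in the block, since leaving would be strictly better.
- **(F2)** If $U+\psi(U)\le u_{m+1}$, then she joins in the block, is counted in $W_m$, or is hasty.

Put
$$\Delta_m=|u_{m+1}-u_m|+|u_m-u_{m-1}|,\qquad \ell_m=u_{m+1}-2\rho-\Delta_m/8.$$
If $U\le\ell_m$, then
$$\psi(U)\le\rho+\tfrac1{16}(u_{m+1}-U+\Delta_m)\le\tfrac9{16}(u_{m+1}-U),$$
so (F2) applies. We draw three consequences.

**Tolls can hardly fall.** Every agent with $u_m<U\le\ell_m$ is counted in $W_m$ or is hasty. The lower bound in (8) gives
$$(u_{m+1}-u_m)^+\le\Delta_m/8+2\xi_m. \tag{10}$$

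**Arrivals respond only to toll changes.** By (F1) and (F2),
$$N_m([0,\ell_m])-W_m-V_m\le A_m\le N_m([0,u_m]).$$
The upper bound in (8) then gives
$$|A_m-N_m([0,u_{m-1}])|\le h(3\Delta_m+4\xi_m). \tag{11}$$

**Tolls stay near the optimum.** Agents with $u_m<U\le y^*$ are misallocated or counted in $W_m$. Agents with $y^*<U\le(y^*+u_{m+1}-\rho)/2$ satisfy the condition of (F2), because $\psi(U)\le\rho+U-y^*$. They are therefore misallocated, counted in $W_m$, or hasty. By (8),
$$\max\{(y^*-u_m)^+,\ (u_{m+1}-y^*)^+\}\le4X_m/h+4\xi_m.$$
Let $e_m=\sum_k\mathbb E|u_{k,m}-y_k^*|$. From (3) and (9),
$$\sum_{m=3}^{K-1}e_m\le CK\big(\sqrt\varepsilon+\eta/\sqrt h\big). \tag{12}$$

### A.6 The Market Must Shrink

Let $d_m=\sum_k\mathbb E|u_{k,m}-u_{k,m-1}|$, so that $\sum_k\mathbb E\Delta_{k,m}=d_m+d_{m+1}$. Apply (4) with $v_k=u_{k,m-1}$. By Markov's inequality, the probability there is at least $1-2e_{m-1}/a$. With (11) we get
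$$d_m+d_{m+1}\ge\frac{c_1}{3\sqrt h}-\frac{Ce_{m-1}}{\sqrt h}-C\,\mathbb E\xi_m. \tag{13}$$

Define the potential
$$\Phi_m=\sum_k\mathbb E[u_{k,m}-y_k^*]+d_m/2.$$
The identity $-x=|x|-2x^+$ and (10) give
$$\sum_k\mathbb E[u_{k,m}-u_{k,m+1}]\ge d_{m+1}-\frac{d_m+d_{m+1}}4-4n\,\mathbb E\xi_m.$$
Adding $(d_m-d_{m+1})/2$ and using (13),
$$\Phi_m-\Phi_{m+1}\ge\frac{d_m+d_{m+1}}4-4n\,\mathbb E\xi_m\ge\frac{c_1}{12\sqrt h}-\frac{Ce_{m-1}}{\sqrt h}-C\,\mathbb E\xi_m.$$

Let $K'=\lfloor K/2\rfloor$. Sum this inequality over $K'$ consecutive blocks and use (9) and (12). If $\varepsilon$ and $\eta$ are small enough, then for $4\le m<K'$,
$$\Phi_m-\Phi_{m+K'}\ge\frac{c_1K'}{12\sqrt h}-\frac{C(\sqrt\varepsilon+\eta)K}{\sqrt h}\ge\frac{c_1K}{30\sqrt h}.$$
There are at least $K/3$ such pairs of indices, and they are disjoint. Also $|\Phi_m|\le\frac32e_m+\frac12e_{m-1}$. Hence (12) yields
$$\frac{c_1K^2}{90\sqrt h}\le\sum_{m=4}^{K-1}|\Phi_m|\le CK\big(\sqrt\varepsilon+\eta/\sqrt h\big).$$
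By (7), this implies $K\le C(\sqrt{\varepsilon h}+\eta)\le C(2\eta^3K+\eta)$, which is impossible for small $\eta$.

So (6) fails, and $q>\eta\sqrt h\ge\eta^2\theta/2$. Together with (5), this proves Theorem 2. ∎

## Appendix B. Proof of Theorem 1

From here on, constants depend only on $L$ and $a$.

### B.1 Incentives and Queue Length

After every history, a toll falls by at most $w/2$ per slot. An agent who appears in slot $t$ and stays outside for $d$ slots thus receives at most
$$\big(Z_k(U)-z_k(t)+wd/2\big)^+-wd\le\big(Z_k(U)-z_k(t)\big)^+-wd/2.$$
Promptness earns $(Z_k(U)-z_k(t))^+$. This proves the incentive claims, and we now assume that agents are prompt.

Each queue grows by at most one per slot, so the safeguard ensures $\mathrm{MaxQLen}(T)\le q^{\rm th}$. Since $1/\delta_0\le Cq^*(\varepsilon,w)$, the queue bound follows.

If $\beta\Lambda>b_{s_0}$, the regret is at most $nLT\le Cn\Lambda^2\varepsilon T$. So assume $\beta\Lambda\le b_{s_0}$.

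### B.2 The Concentration Event

Let $A_k(t)$ indicate an arrival of type $k$ in slot $t$, and let $\lambda_k(t)=D_k(z_k(t))$. Let $\mathcal C$ be the event that, for every type and every interval of $N$ slots,
$$\Big|\sum_t(A_k(t)-\lambda_k(t))\Big|\le\sqrt{\Lambda N},\qquad \Big|\sum_t(p_k^0+z_k(t))(A_k(t)-\lambda_k(t))\Big|\le L\sqrt{\Lambda N}.$$
By the Azuma–Hoeffding inequality and a union bound, $\mathbb P(\mathcal C^{\rm c})\le4nT^2e^{-2\Lambda}\le1/T$. The complement adds at most $Cn$ to the regret, so we work on $\mathcal C$.

### B.3 Accuracy of the Two Layers

**Lemma 3.** *For any estimates, $y^s$ is positive, $\pi^s$ supports $y^s$, and*
$$b_s/\Gamma\le\log(y_k^s/y_k^{s+1})\le\Gamma b_s. \tag{14}$$
*If $|\hat g_k^{s'}-g_k(y_k^{s'})|\le\Gamma_3b_{s'}$ for all $k$ and all $s'<s$, then*
$$\sigma_s/\Gamma\le\log(y_k^s/y_k^*)\le\Gamma\sigma_s,\qquad|\pi_k^s-\pi_k^*|\le C\sigma_s. \tag{15}$$

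The proof is in Appendix C.

Next we record three properties of the legs. Every leg has $b\ge\beta$ and $(2b)^{-4}\le H\le T$. Hence
$$\delta\le c_0b,\qquad\text{and}\qquad\text{either }\ \delta^3=b/H\ \text{ or }\ wh/2\ge\delta. \tag{16}$$
The first claim follows from $(b/H)^{1/3}\le3b^{5/3}\le c_0b$ and $\delta_0\le c_0\beta$. For the second, if $\delta^3>b/H\ge\beta/T$, then $\delta=\delta_0\le(w/2)^{1/3}$, while $h\ge\delta^{-2}$. Finally, $b/H$ shrinks by a factor of at most 32 between consecutive legs, so $\delta$ shrinks by a factor of at most 4.

**Lemma 4.** *Suppose a leg has $y,y'\in[a/2,1-a/2]^n$ and $b/\Gamma_1\le y_k-y_k'\le\Gamma_1b$. Suppose its initial tolls satisfy $|D_k(z_k)-y_k|\le20\Gamma_2\delta$. Then the following hold on $\mathcal C$, for as long as the leg runs.*

1. *The tolls stay in range, and $|\lambda_k(t)-y_k(t)|\le22\Gamma_2\delta\le b$.*
2. *The final tolls satisfy $|D_k(z_k)-y_k'|\le5\Gamma_2\delta$.*
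3. *Every partial sum of $A_k(t)-y_k(t)$ from the start of the leg is at most $C\Lambda/\delta$ in absolute value.*
4. *In a learning leg, the estimate is well defined and within $\Gamma_3b/2$ of $r_k'(y_k')$.*

The proof is in Appendix D. We now check the hypotheses of both lemmas in chronological order.

**Warm-up:** Every test has error at most $\zeta^2$. Suppose the estimates before round $s$ are accurate, so that $y^s\ge y^*$ by (15). Put $v=\min\{y_k^s,1\}\ge a$. For small $\zeta$, testing stops within the toll range, at a toll with $\hat D_k(z)\le v\le\hat D_k(z-\zeta)$. Here we use that $y_k^s$ decreases in $s$.

Both $D_k(z)$ and $D_k(z-\zeta)$ are then within $L\zeta+\zeta^2$ of $v$, and they differ by at least $\zeta/L$. With $D_k$ in place of $\hat D_k$, formula (2) is the slope of the chord of $r_k$ between these points. Hence $|\hat g_k^s-r_k'(v)|\le C\zeta$.

For a coordinate with $y_k^s>1$, formula (2) thus estimates $r_k'(1)$, and $g_k(y^s_k)$ differs from $r_k'(1)$ by the known quantity $-\log y_k^s$. In applying (1), we add this known term to (2). The resulting estimate is within $C\zeta$ of $g_k(y_k^s)$ for every $k$.

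Choose $\zeta$ so that $C\zeta\le b_{s_0}$ and $L\zeta+\zeta^2\le b_{s_0}^{5/3}$. Then all warm-up estimates meet the hypothesis of Lemma 3, and the first leg starts within $\delta$ of its target. The warm-up lasts at most $C\Lambda$ slots.

**Learning legs:** Suppose the estimates up to index $s\ge s_0$ are accurate. By (15), the coordinates of $y^s$ and $y^{s+1}$ lie between $a$ and $(1-a)e^{a/2}\le1-a/2$. By (14), they differ by between $ab_s/\Gamma$ and $\Gamma b_s$. So Lemma 4 applies. Part 4 gives an error of at most $\Gamma_3b_s/2\le\Gamma_3b_{s+1}$, and part 2 gives the starting condition for the next leg.

**Coasting legs:** A leg lasts at least $H$ slots, so there are at most $\log_2T+1\le\Lambda$ coasting legs. Let $y^{s_1}$ be the endpoint of the last learning leg; then $\sigma_{s_1}<\beta/\kappa$. Each coasting target equals $y^{s_1}$ times a factor in $[1-\beta\Lambda,1]\subseteq[1/2,1]$. Each decrement lies in $[a\beta/2,\beta]$. So Lemma 4 applies again.

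**Matching:** There are at most $C\Lambda$ legs in total. By part 3 of Lemma 4, if $C_1$ is large enough, all partial sums from the start of the first leg satisfy
$$\Big|\sum_t(A_k(t)-y_k(t))\Big|\le C\Lambda^2/\delta_0\le a\tau/2. \tag{17}$$
We also take $C_1$ large enough that the warm-up lasts at most $\tau$ slots.

By slot $t$, the schedule uses at most $\sum_{t'\le t-\tau}y_k(t')$ agents of type $k$. If this sum is nonzero, the last $\tau$ targets are each at least $a/2$, and (17) shows that enough agents have arrived.

Each queue is at most $\tau+a\tau/2+\tau+d_{\max}<q^{\rm th}$. The four terms account for the warm-up, (17), the lag and rounding. Thus the market never closes on $\mathcal C$.

### B.4 Bounding the Regret

The expected profit is $\mathbb E\sum_{t,k}r_k(\lambda_k(t))$. By Assumption 2 and $\pi^*\cdot y^*=0$, every slot after the warm-up satisfies
$$\sum_k\big[r_k(y_k^*)-r_k(\lambda_k(t))\big]\le-\pi^*\cdot y(t)+\frac L2\|\lambda(t)-y^*\|_2^2+\pi^*\cdot(y(t)-\lambda(t)). \tag{18}$$

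The first term is the cost of routing flow over suboptimal links. It is of second order. Indeed, since $\pi^s$ supports $y^s$, (15) gives for $s\ge s_0$
$$0\le-\pi^*\cdot y^s\le(\pi^s-\pi^*)\cdot(y^s-y^*)\le Cn\sigma_s^2.$$

In learning leg $s$, the first two terms of (18) are therefore at most $Cnb_s^2$. The leg lasts at most $8\Lambda b_s^{-4}$ slots. Summing the geometric series over $b_s\ge\beta$ gives $Cn\Lambda\beta^{-2}\le Cn\Lambda\varepsilon T$.

In the coasting legs, the first two terms are at most $Cn\Lambda^2\beta^2$ per slot, for a total of $Cn\Lambda^2\varepsilon T$.

By (17) and the definition of $\mathcal C$, the third term sums to at most $2Ln(\tau+\sqrt{\Lambda T})$. This is at most $Cn\Lambda^2\varepsilon T$, because $q^*\le T^{5/12}\le\sqrt T\le\varepsilon T$.

The warm-up contributes at most $Cn\Lambda$. Adding these bounds proves Theorem 1. ∎

## Appendix C. Proof of Lemma 3

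We first show that a nearly uniform subsidy raises every rate by a comparable factor, on any graph.

**Lemma 5.** *Let $\pi$ and $\pi'$ support positive vectors $y,y'\in\mathcal P$, and put $\ell_k=\log(y_k/y_k')$. Suppose that*
$$\pi_k-\pi_k'=\alpha_k-\nu_k\ell_k,\qquad \nu_k\in[1/M,M],\qquad|\alpha_k-\alpha|\le\frac{\alpha}{4M^2},$$
*for some $\alpha>0$. Then $\alpha/\Gamma\le\ell_k\le\Gamma\alpha$ for every $k$.*

*Proof.* Put $f_i=\pi_i-\pi_i'$ for customers and $f_j=\pi_j'-\pi_j$ for servers. Fix flows $x$ and $x'$ for $y$ and $y'$. By the support conditions, $f_i\ge f_j$ on links used by $x$, and $f_i\le f_j$ on links used by $x'$.

Let $S_{\rm c}$ and $S_{\rm s}$ be the sets of customers and servers at which $f$ attains its overall maximum $\bar f$. All $x$-flow into $S_{\rm s}$ comes from $S_{\rm c}$, and all $x'$-flow out of $S_{\rm c}$ goes to $S_{\rm s}$. Writing $y(S)=\sum_{k\in S}y_k$, we get
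$$y(S_{\rm s})\le y(S_{\rm c}),\qquad y'(S_{\rm c})\le y'(S_{\rm s}).$$
Since $y$ and $y'$ are positive, both sets are nonempty, and $y(S_{\rm c})/y'(S_{\rm c})\ge y(S_{\rm s})/y'(S_{\rm s})$. So $\ell_i\ge\ell_j$ for some $i\in S_{\rm c}$ and $j\in S_{\rm s}$.

This says that $(\alpha_i-\bar f)/\nu_i\ge(\alpha_j+\bar f)/\nu_j$. Therefore
$$\bar f\le\frac{\nu_j\alpha_i-\nu_i\alpha_j}{\nu_i+\nu_j}\le\Big(\frac{M^2-1}{M^2+1}+\frac1{4M^2}\Big)\alpha\le\Big(1-\frac3{4M^2}\Big)\alpha.$$
Exchanging the two sides of the market gives the same bound for $\max_k(-f_k)$. Thus $\nu_k\ell_k=\alpha_k-(\pi_k-\pi_k')$ lies in $[\alpha/(2M^2),2\alpha]$. Dividing by $\nu_k$ proves the lemma. ∎

**Monotonicity:** The vector $\pi^0=0$ supports $y^0>0$. Given $y^s>0$, the objective in (1) is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer. The maximizer is positive: otherwise the derivative in the direction of $y^s$ would be $+\infty$. The gradient there is $\pi^{s+1}$, which therefore supports $y^{s+1}$. Lemma 5 with $\alpha_k=\alpha=b_s$ gives (14).

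**Accuracy:** By Assumption 2, any $v,v'\ge a$ satisfy
$$g_k(v')-g_k(v)=\rho\log(v/v')\quad\text{for some }\rho\in[a/L,L]\subseteq[2/M,M/2]. \tag{19}$$
Let $e_k^s=\pi_k^s-g_k(y_k^s)-\sigma_s$. We prove by induction that
$$y_k^s\ge a,\qquad|e_k^s|\le\Gamma_4b_s=\frac{\sigma_s}{M\Gamma}. \tag{20}$$
For $s=0$ we have $y_k^0\ge1$ and $e_k^0=\log\bar y_k-r_k'(1)$. So (20) holds by the choice of $\sigma_0$.

Assume (20) at index $s$. By (19),
$$\pi_k^s-\pi_k^*=\sigma_s+e_k^s-\rho_k\log(y_k^s/y_k^*),\qquad \rho_k\in[2/M,M/2].$$
Since $M\Gamma\ge4M^2$, Lemma 5 applies with $\alpha=\sigma_s$ and yields (15). Since $\Gamma b_s\le\sigma_s/\Gamma$, (14) and (15) give $y_k^{s+1}\ge y_k^*\ge a$.

Applying (19) to $y_k^s$ and $y_k^{s+1}$, we obtain
$$e_k^{s+1}=e_k^s+(\nu_k-\rho_k')\log(y_k^s/y_k^{s+1}),\qquad\rho_k'\in[2/M,M/2].$$
By (14), the increment has absolute value between $b_s/(M\Gamma)=\kappa\Gamma_4b_s$ and $M\Gamma b_s$. It is negative if $\nu_k=1/M$ and positive if $\nu_k=M$.

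Suppose $\hat g_k^s$ is accurate. Whenever $|e_k^s|>\Gamma_3b_s$, the slope rule gives the increment the sign opposite to that of $e_k^s$. In all cases,
$$|e_k^{s+1}|\le\max\{(1-\kappa)\Gamma_4b_s,\ (\Gamma_3+M\Gamma)b_s\}=\Gamma_4b_{s+1}.$$
This completes the induction and proves Lemma 3. ∎

## Appendix D. Proof of Lemma 4

Fix a type and omit its index. Let $z_m$ be the toll at the end of block $m$. Let $d_m$ be $D(z_m)$ minus the target of block $m$, with $d_0=D(z_0)-y$.

**Effect of one block:** By (16), $H\delta^2\ge b/\delta\ge200\Gamma_2^2$, so $H\delta^2\le B\le2H\delta^2$. The target falls by $(y-y')/(2B)\le\Gamma_1\delta/2$ per block. If $\delta^3=b/H$, it falls by at least $\delta/(4\Gamma_1)$.

A raise lowers the rate by between $2\Gamma_1\delta$ and $2L^2\Gamma_1\delta$. Relaxing increases the rate by between $0$ and $L\delta$, and by at least $\delta/L$ if $wh/2\ge\delta$. In either case of (16), a raise therefore decreases $d$, and relaxing increases $d$, by an amount in $[\delta/\Gamma_2,\Gamma_2\delta]$.

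All rates in block $m$ are within $\Gamma_2\delta/2$ of $D(z_m)$. On $\mathcal C$ the sampling error of the block average is at most $\delta$. Hence $|\hat d_m-d_m|\le\Gamma_2\delta$.

**Parts 1 and 2:** The rule raises whenever $d_m>\theta_m+\Gamma_2\delta$, and relaxes whenever $d_m\le\theta_m-\Gamma_2\delta$. So for $m\ge1$,
$$\min\Big\{d_m+\frac\delta{\Gamma_2},\ \theta_m-2\Gamma_2\delta\Big\}\le d_{m+1}\le\max\Big\{d_m-\frac\delta{\Gamma_2},\ \theta_m+2\Gamma_2\delta\Big\}. \tag{21}$$
In particular, $|d_{m+1}|\le\max\{|d_m|-\delta/\Gamma_2,\ 5\Gamma_2\delta\}$. Since $|d_1|\le21\Gamma_2\delta$, we have $|d_m|\le21\Gamma_2\delta$ throughout. Moreover, $|d_m|\le5\Gamma_2\delta$ once $m\ge1+16\Gamma_2^2$, which includes $m=2B$.

At each step of this induction, the current toll is at distance at least $(a/2-22\Gamma_2\delta)/L\ge2L\Gamma_1\delta$ from both ends of its range. So the next move is feasible. This proves parts 1 and 2.

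**Part 3:** We have $|\hat d_m|\le22\Gamma_2\delta$. During a run of blocks with $S_m>0$, the threshold is $\theta_m=-3\Gamma_2\delta$. By (21), after $\lceil22\Gamma_2^2\rceil$ blocks of the run we have $d_m\le-\Gamma_2\delta$, and hence $\hat d_m\le0$, until the run ends. So $S_m\le C\delta$. The symmetric argument gives $S_m\ge-C\delta$.

The partial sum at the end of block $m$ is $hS_m$. On $\mathcal C$, an incomplete block adds at most $22\Gamma_2h\delta+\sqrt{\Lambda h}\le Ch\delta$. Since $h\delta\le2\Lambda/\delta$, part 3 follows.

**Part 4:** The average targets of the two halves differ by $(y-y')/2$. Therefore
$$\hat Y_1-\hat Y_2\ge\frac b{2\Gamma_1}-44\Gamma_2\delta\ge\frac b{4\Gamma_1}.$$
Every rate $\lambda$ in the leg is within $2\Gamma_1b$ of $y'$, so
$$|r(\lambda)-r(y')-r'(y')(\lambda-y')|\le2L\Gamma_1^2b^2.$$
Each half has at least $\Lambda b^{-4}$ slots. On $\mathcal C$, the sampling errors of $\hat Y_i$ and $\hat R_i$ are thus at most $b^2$ and $Lb^2$. Using $|r'|\le2L$,
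$$\big|\hat R_1-\hat R_2-r'(y')(\hat Y_1-\hat Y_2)\big|\le2(2L\Gamma_1^2+3L)b^2\le10L\Gamma_1^2b^2.$$
Dividing by $\hat Y_1-\hat Y_2$ bounds the estimation error by $40L\Gamma_1^3b=\Gamma_3b/2$. This proves Lemma 4. ∎
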